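\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Parameter learning and orthogonality: a short proof of the spectral error estimate in fractional image regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartels and Weber learn the order and the weight of a fractional denoising model by bilevel optimization. For a strongly convex barrier, orders bounded away from zero and training images in $H^\omega$ with small $L^2$-norms, they show that spectral approximation changes the learned parameters by $O(n^{-\omega})$. We give a shorter, self-contained proof. For projected data the continuous and discrete cost functionals differ by a nonnegative Fourier tail, and a comparison of function values gives the estimate with an absolute constant. One more line improves the rate to $O(n^{-2\omega})$ under the same assumptions. We also recover their estimate for interpolated data with $\omega>d/2$, and their existence and uniqueness theorem for fractional image decomposition.
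\end{abstract}

\section{Introduction}

A variational denoising method is only as good as its parameters, and bilevel optimization selects them from training images. On the torus $\T$, Antil and Bartels \cite{AB} denoise an image $g$ by minimizing
\[
E(u)=\frac12\norm{(-\Delta)^{s/2}u}^2+\frac\alpha2\norm{u-g}^2 ,
\]
where $\norm{\cdot}$ is the $L^2$-norm. Given also the clean image $u_d$, Bartels and Weber \cite{BW} determine $p=(s,\alpha)$ in a rectangle $W=(s_0,s_1)\times(\alpha_0,\alpha_1)$ from
\begin{equation}\label{bilevel}
\min\ \frac12\norm{u-u_d}^2+\varphi(p)
\qquad\text{s.t.}\qquad (-\Delta)^su+\alpha u=\alpha g .
\end{equation}
Here $\varphi$ is a strongly convex barrier for $W$. Eliminating $u$ gives a cost $j(p)$, and replacing the images by their Fourier projections gives a discrete cost $j_n(p)$. The main theorem of their paper \cite[Theorem~5]{BW} says that, for $s_0>0$ and small $\norm g$ and $\norm{u_d}$, there is $\kappa>0$ with $\nabla^2j\succeq\kappa\Id$ on $W$, and that the minimizers of $j_n$ and $j$ satisfy
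\begin{equation}\label{target}
|\bar p_n-\bar p|\le\frac{C(s_0,\alpha_1)}{\kappa}\,\varepsilon_n,
\qquad
\varepsilon_n:=\Big(\frac n2\Big)^{-\omega}\max\{|g|_\omega,|u_d|_\omega\}.
\end{equation}
The exponent $\omega>0$ is the smaller of the Sobolev exponents of the two images. A companion result \cite[Theorem~6]{BW} treats interpolated data when $\omega>d/2$.

Optimization of a fractional order goes back to Sprekels and Valdinoci \cite{SV}. Antil, Ot\'arola and Salgado \cite{AOS} obtain discretization errors for a stationary problem by comparing first order optimality conditions, and \cite{BW} follows that route. It passes through the Fr\'echet differentiability of the solution operator, formulas and bounds for five partial derivatives, a splitting of the Hessian into four matrices, a stability estimate for the state equation, and a term by term comparison of $\nabla j$ with $\nabla j_n$. Davoli, Ferreira, Kreisbeck and Sch\"onberger \cite{DFKS} later studied the learning of the order without a barrier, with a focus on existence and on the limits $s\to0,1$. We know of no other proof of \eqref{target}.

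\subsection{Contribution of this work}

The denoising operator is a Fourier multiplier with values in $[0,1]$. Pythagoras' theorem therefore gives $j_n\le j\le j_n+2\varepsilon_n^2$, and strong convexity of $j$ yields
\[
\frac\kappa2|\bar p_n-\bar p|^2\le j(\bar p_n)-j(\bar p)
\le j_n(\bar p_n)+2\varepsilon_n^2-j_n(\bar p)\le2\varepsilon_n^2 .
\]
Since $\kappa$ may be chosen at most $1$, this is \eqref{target} with $C=2$. Neither an optimality system nor a stability estimate is involved, and the solution operator is never differentiated as a map into a function space.

The strong convexity comes from one bound on a scalar series (Lemma~\ref{series}), which needs no explicit derivatives. Applied to the Fourier tail, the same bound gives \eqref{target} for every admissible $\kappa$, as well as the improved rate $n^{-2\omega}$. It also gives the interpolation theorem.

The general tools are known. Comparing minimizers through quadratic growth is standard in perturbation theory, see \cite[Proposition~4.32]{BS}. The absorption of logarithms into negative powers of the eigenvalues appears in \cite{SV,AOS}, and the use of small data to preserve the convexity of $\varphi$ is taken from \cite{AOS,BW}. The doubled rate is analogous to the quadratic convergence of energies in Galerkin methods \cite{SF}. What we add is the observation that the orthogonal splitting of $j$ replaces the error analysis of \cite{BW}. The proofs below do not depend on any of these references.

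\subsection{Overview}

Section~2 fixes the notation. Section~3 establishes the strong convexity of $j$, and Section~4 contains the error estimates. The independent Section~5 shortens the proof of the other principal result of \cite{BW}, on image decomposition.

\section{Sobolev norms and spectral approximation}

\subsection{Fractional Sobolev spaces}

Let $\T=(\R/2\pi\Z)^d$ and $L^2=L^2(\T;\C)$. We write $v_k$, $k\in\Z^d$, for the coefficients of $v\in L^2$ in the orthonormal Fourier basis, and we set
\[
|v|_\omega^2=\sum_{k\neq0}|k|^{2\omega}|v_k|^2\qquad(\omega\in\R).
\]
For $\omega\ge0$ let $H^\omega=\{v\in L^2:|v|_\omega<\infty\}$. A subscript $0$ on a space indicates mean zero. In \cite{BW} the coefficients are not normalized, and the weight is sometimes written as $|k|^{4\omega}$. For $\omega>0$ both changes increase $|v|_\omega$, so our error estimates hold under those conventions too.

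\subsection{Spectral approximation}

Throughout, $n\ge2$ is even and $\Z_n^d=\{-n/2,\dots,n/2-1\}^d$. Let $P_n$ be the orthogonal projection onto the space $\mathcal T_n$ of trigonometric polynomials with frequencies in $\Z^d_n$. Since $|k|\ge n/2$ outside $\Z_n^d$,
\begin{equation}\label{proj}
\norm{v-P_nv}\le(n/2)^{-\omega}|v|_\omega\qquad(\omega>0).
\end{equation}
For continuous $v$, let $I_nv\in\mathcal T_n$ be its interpolant on the grid $\frac{2\pi}{n}\Z^d$. The following estimate is classical, cf.\ \cite{AB,SaVa}, and is needed only for interpolated data.

\begin{lemma}[Interpolation error]\label{inter}
If $\omega>d/2$ and $v\in H^\omega$, then $\norm{v-I_nv}\le c_{d,\omega}(n/2)^{-\omega}|v|_\omega$.
\end{lemma}

\begin{proof}
The sum $Z=\sum_{l\in\Z^d\setminus\{0\}}|l|^{-2\omega}$ is finite, so the Fourier series of $v$ converges absolutely. Modes that are congruent modulo $n$ agree on the grid. Hence $(I_nv)_k=\sum_lv_{k+nl}$ for $k\in\Z_n^d$. For such $k$ we have $|k+nl|\ge\frac n2|l|$, and the Cauchy--Schwarz inequality gives
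\[
\Big|\sum_{l\ne0}v_{k+nl}\Big|^2\le Z\Big(\frac n2\Big)^{-2\omega}\sum_{l\neq0}|k+nl|^{2\omega}|v_{k+nl}|^2 .
\]
Summing over $k$ yields $\norm{I_nv-P_nv}\le\sqrt Z(n/2)^{-\omega}|v|_\omega$. By \eqref{proj} we may take $c_{d,\omega}=1+\sqrt Z$.
\end{proof}

\section{The fractional Laplacian in the bilevel problem}

Let $0<s_0<s_1\le1$ and $0\le\alpha_0<\alpha_1<\infty$. The barrier $\varphi\in C^2(W)$ on the open rectangle $W$ is assumed to satisfy, for some $\theta>0$,
\[
\nabla^2\varphi\succeq\theta\Id\quad\text{on }W,
\qquad
\varphi(p)\to\infty\quad\text{as }p\to\partial W .
\]
The solution of the state equation in \eqref{bilevel} is $u=\Sol(p)g\in H^{2s}$, where $\Sol(p)$ multiplies the $k$th Fourier coefficient by
\[
m_k(p)=\frac{\alpha}{\alpha+|k|^{2s}}\in[0,1].
\]
In particular $m_0=1$. The images need not have mean zero.

\begin{definition}[Fidelity form]
Equip $X=L^2\times L^2$ with its Hilbert norm. For $x=(g,w)$ and $y=(g',w')$ in $X$ set
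\[
F_{x,y}(p)=\tfrac12\operatorname{Re}\big(\Sol(p)g-w,\ \Sol(p)g'-w'\big)_{L^2},
\qquad F_x=F_{x,x}.
\]
\end{definition}

The form is symmetric and real bilinear in $(x,y)$. As $\Sol(p)$ is a contraction,
\begin{equation}\label{value}
0\le F_x\le\norm x^2\quad\text{on }W.
\end{equation}

\begin{lemma}[Boundedness of the fidelity form]\label{series}
For all $x,y\in X$ we have $F_{x,y}\in C^2(W)$ and
\begin{equation}\label{weighted}
|\partial_s^a\partial_\alpha^bF_{x,y}|\le c\,s^{-a}\norm x\norm y\qquad(a+b\le2),
\end{equation}
where $c$ depends only on $\alpha_1$. In particular, the norms of $\nabla F_{x,y}$ and $\nabla^2F_{x,y}$ are at most $K\norm x\norm y$, where $K:=2c/s_0^2$.
\end{lemma}

\begin{proof}
For $k\ne0$ we have $m_k(s,\alpha)=\mu(t,\alpha)$ with
\[
\mu(t,\alpha)=\tau\,\frac{\alpha}{1+\alpha\tau},\qquad \tau=e^{-t},\qquad t=2s\ln|k|\ge0 .
\]
Thus $\mu$ is $\tau$ times a smooth function of $(\tau,\alpha)\in[0,1]\times[0,\alpha_1]$. The operators $\partial_t=-\tau\partial_\tau$ and $\partial_\alpha$ preserve this form. Consequently
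\[
s^a\partial_s^a\partial_\alpha^bm_k=t^a\partial_t^a\partial_\alpha^b\mu=O(t^ae^{-t})
\]
is bounded in terms of $\alpha_1$ alone, and this is trivially true for $k=0$ as well. By the product rule, the derivative $\partial_s^a\partial_\alpha^b$ of the $k$th term of
\[
F_{x,y}=\frac12\sum_k\operatorname{Re}\Big[(m_kg_k-w_k)\overline{(m_kg_k'-w_k')}\Big]
\]
has modulus at most $c'(\alpha_1)\,s^{-a}(|g_k|+|w_k|)(|g_k'|+|w_k'|)$. By the Cauchy--Schwarz inequality these bounds sum to at most $2c's^{-a}\norm x\norm y$. The Weierstrass test justifies termwise differentiation and gives \eqref{weighted}.
\end{proof}

From now on $x=(g,u_d)$ is the training pair, so that the reduced cost is $j=\varphi+F_x$. This function is continuous and tends to infinity at $\partial W$. It therefore has a minimizer $\bar p\in W$. We call the data \emph{small} if
\begin{equation}\label{small}
\norm x^2=\norm g^2+\norm{u_d}^2\le\min\{1,\theta/(2K)\}.
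\end{equation}
In that case Lemma~\ref{series} gives $\nabla^2j\succeq(\theta-K\norm x^2)\Id\succeq\frac\theta2\Id$, and $\bar p$ is unique. The optimal triple of \eqref{bilevel} is $(\bar s,\bar\alpha,\Sol(\bar p)g)$.

\section{Convergence analysis}

\begin{definition}[Discrete problem]
For data $x_n\in\mathcal T_n\times\mathcal T_n$, the discrete cost is $j_n=\varphi+F_{x_n}$. We denote by $\bar p_n$ any of its minimizers.
\end{definition}

This is the discrete problem of \cite{BW}, since their discrete solution operator is the restriction of $\Sol(p)$ to $\mathcal T_n$. As above, $\bar p_n$ exists, and it is unique if $x_n$ is small.

Suppose that $\nabla^2j\succeq\kappa\Id$ on $W$ with $\kappa>0$, and put $e=j-j_n$. Taylor's formula at the critical point $\bar p$ and the inequality $j_n(\bar p_n)\le j_n(\bar p)$ give
\begin{equation}\label{compare}
\frac\kappa2|\bar p_n-\bar p|^2\le j(\bar p_n)-j(\bar p)\le e(\bar p_n)-e(\bar p).
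\end{equation}
By the mean value theorem, this implies
\begin{equation}\label{lipschitz}
|\bar p_n-\bar p|\le\frac2\kappa\max_{[\bar p,\bar p_n]}|\nabla e| .
\end{equation}

\begin{theorem}[Convergence for projected data]\label{main}
Let $\omega>0$, let $g,u_d\in H^\omega$ satisfy \eqref{small}, and let $x_n=(P_ng,P_nu_d)$. Then $j$ and $j_n$ have unique minimizers, and there is $\kappa>0$ with $\nabla^2j\succeq\kappa\Id$ on $W$, for instance $\kappa=\min\{1,\theta/2\}$. For every such $\kappa$, with $\varepsilon_n$ from \eqref{target},
\begin{align}
|\bar p_n-\bar p|&\le\frac{2}{\sqrt\kappa}\,\varepsilon_n,\label{first}\\
|\bar p_n-\bar p|&\le\frac{4K}{\kappa}\min\{\varepsilon_n,\varepsilon_n^2\}.\label{second}
\end{align}
In particular, \eqref{target} holds with $C=2$ if $\kappa\le1$, and with $C=4K(s_0,\alpha_1)$ in all cases.
\end{theorem}

\begin{proof}
Since $\norm{x_n}\le\norm x$, both pairs are small. Uniqueness and the Hessian bound were therefore shown at the end of Section~3.

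Let $z=x-x_n$. The pairs $x_n$ and $z$ have disjoint sets of frequencies, and $\Sol(p)$ acts on each frequency separately. Hence $F_x=F_{x_n}+F_z$, that is, $e=F_z$. Now \eqref{compare}, \eqref{value} and \eqref{proj} give
\[
\frac\kappa2|\bar p_n-\bar p|^2\le F_z(\bar p_n)-F_z(\bar p)\le\norm z^2\le2\varepsilon_n^2,
\]
which is \eqref{first}. Estimate \eqref{second} follows from \eqref{lipschitz}, because $|\nabla F_z|\le K\norm z^2$ and $\norm z^2\le\min\{1,2\varepsilon_n^2\}\le2\min\{\varepsilon_n,\varepsilon_n^2\}$.
\end{proof}

Interpolation is not an orthogonal projection, so in that case we factor a difference of squares.

\begin{theorem}[Convergence for interpolated data]\label{interp}
Let $\omega>d/2$, let $g,u_d\in H^\omega$ satisfy \eqref{small}, and let $x_n=(I_ng,I_nu_d)$. Then there is $\kappa\in(0,1]$ with $\nabla^2j\succeq\kappa\Id$ on $W$. For every such $\kappa$ and every minimizer $\bar p_n$ of $j_n$,
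\[
|\bar p_n-\bar p|\le\frac{C(s_0,\alpha_1,d,\omega)}{\kappa}\,\varepsilon_n .
\]
\end{theorem}

\begin{proof}
Again $\kappa=\min\{1,\theta/2\}$ is admissible. Let $z=x-x_n$, so that $e=F_x-F_{x-z}=F_{z,\,2x-z}$. If $\norm z\le1$, then $\norm{2x-z}\le3$, and Lemma~\ref{series} and \eqref{lipschitz} give $|\bar p_n-\bar p|\le6K\norm z/\kappa$. If $\norm z>1$, then
\[
|\bar p_n-\bar p|\le\operatorname{diam}W\le(1+\alpha_1)\norm z/\kappa .
\]
Finally, $\norm z\le\sqrt2\,c_{d,\omega}\,\varepsilon_n$ by Lemma~\ref{inter}.
\end{proof}

The normalization $\kappa\le1$ is used only when $\norm z>1$, so it can be dropped for large $n$. For large $n$ the minimizer $\bar p_n$ is also unique, since $\nabla^2j_n\succeq(\theta-K\norm{x_n}^2)\Id$ and $x_n\to x$.

\begin{remark}[The endpoint $s_0=0$]
The experiments in \cite{BW} use $W=(0,\frac12)\times(0,250)$ and a positive multiple of the barrier
\[
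\frac1{s(\frac12-s)}+\frac1{\alpha(250-\alpha)} .
\]
The proofs above cover this case too. On $(0,L)$ the second derivative of $1/(t(L-t))$ is at least $2L^{-2}t^{-2}$. Hence, for some $\theta>0$,
\[
\nabla^2\varphi\succeq\theta D,\qquad D:=\operatorname{diag}(s^{-2},1)\succeq\Id .
\]
Consider any barrier with this property, and replace \eqref{small} by $\norm x^2\le\min\{1,\theta/(4c)\}$. The proof of \eqref{weighted} does not use $s_0>0$, as locally uniform convergence suffices. That bound gives $\nabla^2F_x\succeq-2c\norm x^2D$. Thus $\nabla^2j\succeq\frac\theta2\Id$, and uniqueness and \eqref{first} follow as before.

In the other two estimates the gradient bound is used only on the segment $[\bar p,\bar p_n]$, and only when $\norm x,\norm{x_n}\le2$. By \eqref{value}, both minimizers then lie in the compact convex set $\{\varphi\le\min\varphi+4\}\subset W$. Let $s_*>0$ be the minimum of $s$ on this set. Then \eqref{second} and Theorem~\ref{interp} hold with $s_*$ in place of $s_0$ in the constants.
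\end{remark}

\section{Fractional image decomposition}

For $\sigma_1\ge0\ge\sigma_2$ and $\alpha,\beta>0$, the model of \cite{BW} splits $g$ into a structure $u$ and a texture $v$ by minimizing
\[
I(u,v)=\frac12|u|_{\sigma_1}^2+\frac\alpha2\norm{u+v-g}^2+\frac\beta2|v|_{\sigma_2}^2 .
\]
In \cite[Theorem~7]{BW} a minimizer is obtained by compactness, and its coefficients are computed afterwards. The compactness step can be omitted, because the resulting formula can be verified directly.

\begin{theorem}[Existence and uniqueness]
For $g\in L^2$ the functional $I$ has a unique minimizer $(u,v)$ in $H^{\sigma_1}\times L^2_0$. It satisfies $u\in H^{2\sigma_1}$ and $\int_{\T}(u-g)=\int_{\T}v=0$.
\end{theorem}

\begin{proof}
Set $u_0=g_0$ and $v_0=0$. For $k\neq0$ let $a_k=|k|^{2\sigma_1}$, $b_k=\beta|k|^{2\sigma_2}$ and
\[
\lambda_k=\frac{g_k}{a_k^{-1}+b_k^{-1}+\alpha^{-1}},\qquad
u_k=\frac{\lambda_k}{a_k},\qquad v_k=\frac{\lambda_k}{b_k}.
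\]
Then $|v_k|\le|g_k|$ and $a_k|u_k|\le\alpha|g_k|$, so $v\in L^2_0$ and $u\in H^{2\sigma_1}$. For $k\ne0$ we have $a_ku_k=b_kv_k=\alpha(g_k-u_k-v_k)$, and $g_0-u_0-v_0=0$. The linear terms in the expansion of $I$ at $(u,v)$ therefore cancel. For all $(f,h)\in H^{\sigma_1}\times L^2_0$ we obtain
\[
I(u+f,v+h)-I(u,v)=\frac12|f|_{\sigma_1}^2+\frac\alpha2\norm{f+h}^2+\frac\beta2|h|_{\sigma_2}^2 .
\]
The right-hand side is positive unless $f=h=0$.
\end{proof}

Subtracting the mean of $g$ from $g$ and $u$ gives the formulation on $H_0^{\sigma_1}\times L_0^2$ used in \cite{BW}.

\section{Conclusion and outlook}

The error estimate of Bartels and Weber follows from strong convexity and Pythagoras' theorem, and for projected data their assumptions give twice the stated order. The smallness of the data is their assumption, and we have not removed it. Part of the argument survives without it: for arbitrary $g,u_d\in H^\omega$ and projected data, the identity $j-j_n=F_z$ still gives $j(\bar p_n)-\min j\le2\varepsilon_n^2$. An extension of \eqref{first} to large data thus only requires quadratic growth of $j$ away from its minimizers. It would be useful to have conditions on the training images that guarantee such growth.

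\end{document}
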